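# The Critical Step Size 2/L in an Iterative Method for Equilibrium and Constrained Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a convex function with $L$-Lipschitz gradient on a Hilbert space, attaining its minimum over a closed convex set. A viscosity scheme of Yazdi, Shabani and Hashemi Sababe allows its step sizes to approach $2/L$, where the gradient-projection operator need not be averaged. We determine what happens at this step size. The orbits of the operator converge weakly to cycles of period at most two. The dimension-free worst-case objective error at the midpoint of two consecutive iterates has exact order $n^{-2/3}$. For the viscosity scheme, with step sizes and resolvent parameters bounded away from $0$ and relaxation parameters bounded away from $1$, we give a necessary and sufficient condition for strong convergence on all consistent problems. It consists of Halpern's two conditions and one condition on the alternating sums of the viscosity parameters.

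*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K10, 90C25.

*Key words and phrases:* Gradient-projection algorithm, critical step size, equilibrium problem, viscosity approximation, worst-case rate.

## 1. Introduction

Many algorithms for a common solution of an equilibrium problem and a convex minimization problem alternate a resolvent with a gradient-projection step. This paper is about the largest step size for which the latter is guaranteed to be nonexpansive.

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection. For a bifunction $\phi:C\times C\to\mathbb R$, we write $EP(\phi)$ for the set of $u\in C$ such that $\phi(u,y)\ge0$ for all $y\in C$, and $Q_r$ for the resolvent of $\phi$. The function $g:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. We assume that the problem

$$\text{Minimize }\{g(x):x\in C\}\tag{1.1}$$

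has a nonempty solution set $U$, and denote its value by $g^*$. Put

$$W_\lambda=P_C(I-\lambda\nabla g).$$

For $0<\lambda<2/L$ this mapping is averaged and its iterates converge weakly to a point of $U$; see [20]. For $\lambda=2/L$ it is still nonexpansive, but the example $g(x)=Lx^2/2$ on $\mathbb R$ gives $W_{2/L}=-I$.

In 2012, Tian and Liu [17], following Ceng, Ansari and Yao [3], based a viscosity method on the mappings

$$T_n=\frac{W_{\lambda_n}-s_nI}{1-s_n},\qquad s_n=\frac{2-\lambda_nL}{4},\tag{1.2}$$

with $\lambda_n\to2/L$. In 2022, Yazdi, Shabani and Hashemi Sababe [21] introduced the more general scheme

$$\begin{cases}u_n=Q_{r_n}x_n,\\ y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nu_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n,\end{cases}\tag{1.3}$$

with a contraction $f$ and a strongly monotone Lipschitz operator $F$. Their strong convergence theorem allows $\lambda_n$ to approach $2/L$ from below. It assumes

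$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\tag{H}$$

that $\beta_n\to0$, and that $r_n,\lambda_n$ are bounded away from $0$. It also has four variation hypotheses: $\{\beta_n\}$, $\{r_n\}$ and $\{\lambda_n\}$ have bounded variation, and

$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty\quad\text{or}\quad \alpha_n/\alpha_{n+1}\to1.\tag{1.4}$$

Such hypotheses come from Halpern's iteration for an arbitrary nonexpansive mapping [18, 19]. There, (H) is necessary [7]. It is sufficient for averaged and for strongly nonexpansive mappings [12, 13], but not in general [14]. The delicate case of (1.3) is therefore the one in which $\lambda_n$ approaches $2/L$. The decaying worst-case bounds for gradient descent in [5, 11, 16] also stop short of this step size. This suggests a question: *is $W_{2/L}$ as badly behaved as an arbitrary nonexpansive mapping, and if not, what exactly does (1.3) require?*

Theorem 3.1 answers the first part. The only oscillation that persists under $W_{2/L}$ has period two, and averaging consecutive iterates removes it. The resulting worst-case objective error has order $n^{-2/3}$, rather than the usual $n^{-1}$. Averaging over the last $\ell\le n/3$ steps gives the order $\min\{n^{-2/3},(n\ell)^{-1/2}\}$, and no affine combination of the same iterates does better in the dimension-free worst case.

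Theorem 4.1 answers the second part. Suppose that $r_n,\lambda_n$ are bounded away from $0$, $\lambda_n\le2/L$ and $\limsup\beta_n<1$. Then (1.3) converges strongly to the intended solution on all consistent problems if and only if (H) holds and

$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\left|\sum_{k=m}^n(-1)^k\alpha_k\right|}{1+\sum_{k=m}^n(\alpha_k+\beta_k+s_k)}=0.\tag{P}$$

To our knowledge, both the rate and this criterion are new. The general idea that symmetry forces period two is classical for threshold networks [6].

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. For $p,x,y\in H$ we put

$$D_p(x,y)=\|x-p\|^2-\|y-p\|^2.$$

For $t\in[0,1]$ one has

$$D_p\big(x,(1-t)x+ty\big)=tD_p(x,y)+t(1-t)\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1.** ([1, 10]) *Let $T:H\to H$ be nonexpansive.*

(i) *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

(ii) *If $Fix(T)\neq\emptyset$ and $T^{n+1}x-T^nx\to0$ for every $x$, then every orbit converges weakly to a fixed point.*

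All bifunctions satisfy the usual conditions of [2]: $\phi(x,x)=0$; $\phi(x,y)+\phi(y,x)\le0$; $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$; and $\phi(x,\cdot)$ is convex and lower semicontinuous. For $x\in H$ and $r>0$, the point $Q_rx$ is the unique $z\in C$ with $\phi(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**Lemma 2.2.** ([4, 21]) *The mapping $Q_r$ is firmly nonexpansive, and $Fix(Q_r)=EP(\phi)$ is closed and convex. If $r\le r'$, then $\|x-Q_rx\|\le2\|x-Q_{r'}x\|$ for all $x\in H$.*

The last assertion follows from [21, Lemma 3.5], whose proof applies to every $x\in H$.

Next we normalize (1.1). Take $p\in U$ and define

$$v=\tfrac2L\nabla g(p),\qquad j(x)=\langle v,x-p\rangle,\qquad h=\tfrac2L(g-g^*)-j,\qquad S=I-\nabla h.$$

Then $h\ge0$ on $H$ and $j\ge0$ on $C$. Hence $h$, $j$ and $\nabla h$ vanish on $U$, and the definitions do not depend on $p$. With $C_0=\{x\in C:j(x)=0\}$ we have $U=C_0\cap Fix(S)$.

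Since $h$ is convex with $2$-Lipschitz gradient, [1, Theorem 18.15] gives

$$\tfrac14\|\nabla h(x)-\nabla h(y)\|^2\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\|x-y\|^2.\tag{2.2}$$

In particular, $S$ is nonexpansive. For $a=\lambda L/2\in(0,1]$ we can write

$$W_\lambda=P_a\circ\big((1-a)I+aS\big),\qquad P_ay:=P_C(y-av).$$

Both $P_a$ and $I-P_a$ are nonexpansive, and $P_a$ fixes every point of $C_0$. For $y\in H$ and $z\in C$, the characterization of $P_C$ yields

$$a\big(j(P_ay)-j(z)\big)\le\langle y-P_ay,P_ay-z\rangle,\tag{2.3}$$

or equivalently,

$$D_z(y,P_ay)\ge\|y-P_ay\|^2+2a\big(j(P_ay)-j(z)\big).\tag{2.4}$$

**Lemma 2.3.** *Let $\psi=h-\frac14\|\nabla h\|^2$. For $x,y\in H$ and $p\in U$,*

$$h(y)\le\psi(x)+\big\|y-\tfrac12(x+Sx)\big\|^2,\tag{2.5}$$

$$\|x-Sy\|^2+\|Sx-Sy\|^2-\|x-y\|^2-\|Sx-y\|^2\le4\big(\psi(x)-\psi(y)\big),\tag{2.6}$$

$$0\le2\psi(y)\le D_p(y,Sy).\tag{2.7}$$

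*Proof.* Completing the square in the upper bound of (2.2) gives (2.5), and hence $\psi\ge0$. The left side of (2.6) equals

$$4\langle\nabla h(y),x-y\rangle+\|\nabla h(x)-\nabla h(y)\|^2-\|\nabla h(x)\|^2+\|\nabla h(y)\|^2,$$

so (2.6) is the lower bound of (2.2). Taking $x=p$ gives (2.7). □

The following conditions on block sums are of the type used by Kushner and Clark [8] in stochastic approximation.

**Definition 2.4.** Let $\delta_n\ge0$. A real sequence $\{c_n\}$ is *$\delta$-moderate* if, for some $M>0$,

$$\sum_{k=m}^nc_k\le M\Big(1+\sum_{k=m}^n\delta_k\Big)\quad\text{for all sufficiently large }m\text{ and all }n\ge m.$$

It is *$\delta$-negligible* if this holds for every $M>0$, with the threshold for $m$ depending on $M$.

Both classes are closed under sums, positive multiples and passage to smaller sequences. Neither changes when $\{\delta_n\}$ is multiplied by a positive constant. A sequence $\{A_n-A_{n+1}\}$ is moderate if $\{A_n\}$ is bounded, and negligible if $A_n\to0$. The product of a null sequence and a nonnegative moderate sequence is negligible.

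**Lemma 2.5.** *Let $\delta_n\in[0,1]$, $\sum_n\delta_n=\infty$, and let $\{c_n\}$ be $\delta$-negligible. If real numbers $A_n$ satisfy $A_{n+1}\le(1-\delta_n)A_n+c_n$, then $\limsup A_n\le0$.*

*Proof.* Fix $\varepsilon>0$ and put $Z_m=\sup_{n\ge m-1}\sum_{k=m}^n(c_k-\varepsilon\delta_k)$, the empty sum being $0$. For large $m$ we have $0\le Z_m\le\varepsilon$ and $Z_m\ge c_m-\varepsilon\delta_m+Z_{m+1}$. Therefore

$$A_{m+1}+Z_{m+1}\le(1-\delta_m)(A_m+Z_m)+2\varepsilon\delta_m,$$

which implies $\limsup A_m\le2\varepsilon$. □

## 3. The Critical Gradient-Projection Algorithm

In this section $x_0\in H$, $R=\operatorname{dist}(x_0,U)$, and

$$x_{n+1}=W_{2/L}x_n,\qquad \bar x_n=\frac{x_n+x_{n+1}}2,\qquad \bar x_{n,\ell}=\frac1\ell\sum_{i=n-\ell+1}^n\bar x_i.$$

Our first main result describes these sequences.

**Theorem 3.1.** (i) *For all $n,k\ge1$,*

$$\|x_{n+2k}-x_n\|\le2R\sqrt{k/n}.\tag{3.1}$$

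*The sequences $\{x_{2n}\}$ and $\{x_{2n+1}\}$ converge weakly to two points, possibly equal, which are interchanged by $W_{2/L}$. Their midpoint is the weak limit of $\{\bar x_n\}$ and belongs to $U$.*

(ii) *For $1\le\ell\le n/2$,*

$$g(\bar x_{n,\ell})-g^*\le30\,LR^2\min\{n^{-2/3},(n\ell)^{-1/2}\}.$$

(iii) *Let $n\ge9$, $1\le\ell\le n/3$ and $L,R>0$. There are a problem (1.1) with $C=H=\mathbb R^{n+1}$ and a point $x_0$ at distance $R$ from $U$ such that*

$$g(x)-g^*\ge\tfrac1{40}\,LR^2\min\{n^{-2/3},(n\ell)^{-1/2}\}$$

*for every $x$ in the affine hull of $x_{n-\ell+1},\dots,x_{n+1}$.*

*Proof.* Let $p=P_Ux_0$, and write

$$\nu_i=Sx_i-x_{i+1},\qquad j_i=j(x_i),\qquad\psi_i=\psi(x_i),\qquad\Delta_i=D_p(x_i,x_{i+1}).$$

For $i\ge1$ we have $x_i\in C$ and $j_i\ge0$. By (2.4) and (2.7),

$$\Delta_i\ge2\psi_i+2j_{i+1}+\|\nu_i\|^2\ge0,\qquad i\ge0.\tag{3.2}$$

**Step 1.** *Proof of (3.1).* Put $\sigma_l(i)=\|x_{i+l}-x_i\|^2$. Let $i,l\ge1$ and $t=i+l$. We estimate the terms of (2.6) at $(x_i,x_t)$. First, $\|Sx_i-Sx_t\|^2\ge\sigma_l(i+1)$. Second, (2.4) gives

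$$\|x_i-Sx_t\|^2\ge\sigma_{l+1}(i)+\|\nu_t\|^2+2(j_{t+1}-j_i).$$

Third, since $S$ is nonexpansive,

$$\sigma_{l-1}(i)\ge\|x_{i+1}-x_t\|^2+2\langle\nu_i-\nu_{t-1},x_{i+1}-x_t\rangle,$$

while $\langle\nu_{t-1},x_{i+1}-x_t\rangle\le j_{i+1}-j_t$ by (2.3). Expanding $Sx_i-x_t=(x_{i+1}-x_t)+\nu_i$, we obtain

$$\|Sx_i-x_t\|^2\le\sigma_{l-1}(i)+\|\nu_i\|^2+2(j_{i+1}-j_t).$$

With $\chi_i=4\psi_i+2j_i+2j_{i+1}+\|\nu_i\|^2$, inequality (2.6) now implies

$$\sigma_{l+1}(i)\le\sigma_{l-1}(i)+\big[\sigma_l(i)-\sigma_l(i+1)\big]+\big[\chi_i-\chi_{i+l}\big].\tag{3.3}$$

By (3.2), $0\le\chi_i\le2\Delta_i+2(j_i-j_{i+1})$. Also $\sigma_l(1)\le2\|x_1-p\|^2+2\|x_{l+1}-p\|^2$. Hence

$$\sigma_l(1)+\sum_{i=1}^l\chi_i\le4\|x_1-p\|^2+2j_1\le4R^2.$$

Summing (3.3) over $i\ge1$ gives $\sum_i\sigma_{l+1}(i)\le\sum_i\sigma_{l-1}(i)+4R^2$. Since $\sigma_0=0$, it follows that $\sum_{i\ge1}\sigma_{2k}(i)\le4kR^2$. The terms of this series are nonincreasing, which proves (3.1).

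**Step 2.** *For $n\ge2$,*

$$g(\bar x_n)-g^*\le18\,LR^2n^{-2/3}.\tag{3.4}$$

Let $k=\lfloor n^{1/3}\rfloor$, $N=n-2k+1$ and $\delta=R\sqrt{8k/n}$. Then $N\ge n/2$. By (3.1), any two of $x_N,\dots,x_{n+1}$ whose indices have the same parity are at distance at most $\delta$. In particular,

$$\sum_{t=N}^n\Delta_t=D_p(x_N,x_{n+1})\le2R\delta.$$

So some $i\in\{N+1,N+3,\dots,n\}$ satisfies $\Delta:=\Delta_{i-1}+\Delta_i\le2R\delta/k$.

Since $\frac12(x_i+Sx_i)=\bar x_i+\frac12\nu_i$ and $\|\bar x_n-\bar x_i\|\le\delta$, inequalities (2.5) and (3.2) give

$$h(\bar x_n)\le\psi_i+\tfrac12\|\nu_i\|^2+2\delta^2\le\tfrac12\Delta+2\delta^2.$$

The mapping $(I-P_1)S$ is nonexpansive, so $\|\nu_n\|\le\|\nu_i\|+\delta$. By (2.3) and (3.2),

$$j_{n+1}\le j_{i+1}+(\|\nu_i\|+\delta)\delta\le\tfrac12\Delta+\tfrac32\delta^2.$$

The same argument with $n-1$ and $i-1$ gives the same bound for $j_n$. Using $n^{1/3}/2\le k\le n^{1/3}$, we conclude that

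$$\tfrac2L\big(g(\bar x_n)-g^*\big)=h(\bar x_n)+j(\bar x_n)\le\Delta+\tfrac72\delta^2\le(8+28)R^2n^{-2/3}.$$

**Step 3.** *Completion of (i) and (ii).* Write $W=W_{2/L}$. By (3.1) and Lemma 2.1(ii) applied to $W^2$, we have $x_{2n}\rightharpoonup x$ and $x_{2n+1}\rightharpoonup x'$ for some $x,x'$. Lemma 2.1(i), applied to $(y,y')\mapsto(Wy',Wy)$ on $H\times H$, gives $Wx=x'$ and $Wx'=x$. By (3.4) and weak lower semicontinuity, $(x+x')/2\in U$.

Convexity and (3.4) give $g(\bar x_{n,\ell})-g^*\le18LR^2(n/2)^{-2/3}\le30LR^2n^{-2/3}$. On the other hand, (2.5) and (3.2) show that $h(\bar x_i)+j(\bar x_i)\le\frac12\Delta_i+\frac14\Delta_{i-1}$ for $i\ge1$. Therefore, by (3.1),

$$\tfrac2L\big(g(\bar x_{n,\ell})-g^*\big)\le\frac3{4\ell}D_p(x_{n-\ell},x_{n+\ell})\le\frac{3R^2}{\ell}\sqrt{\frac{\ell}{n-\ell}}\le\frac{3\sqrt2R^2}{\sqrt{n\ell}}.$$

This proves (ii).

**Step 4.** *Construction for (iii).* By scaling, it suffices to take $L=2$ and to find an example with some $R>0$. As in convex interpolation [15], we prescribe an orbit first and then fit a function to it.

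Let $l=\max\{\ell,\lceil n^{1/3}\rceil\}$, $N=n-3l$ and $c=\sqrt{n/l}$. Then $N\ge0$ and $c\le l$. Put $c_i=0$ for $i\le N$ and $c_i=c$ for $i>N$. In an orthonormal basis $e_0,\dots,e_n$ define, for $0\le i\le n$,

$$m_i=\frac{(-1)^i}{2\sqrt n}e_0+\sum_{t=1}^ie_t,\qquad b_i=(-1)^i\Big(\frac{2n-i}{\sqrt n}e_0-\sum_{t=1}^i(-1)^te_t\Big),$$

$$z=\sum_{t=1}^n(-1)^t(c_t+c_{t-1})e_t,\qquad w_i=b_i+(-1)^iz.$$

Direct computation gives

$$m_i-w_i=m_{i+1}+w_{i+1}\quad(i<n),\qquad\langle z,m_i\rangle=(-1)^ic_i.\tag{3.5}$$

Moreover, $\langle b_i,m_k-m_i\rangle\le0$ for all $i,k$. Indeed, this product is $0$ when $k-i$ is even. When $k-i$ is odd, the coordinate $e_0$ contributes $-(2n-i)/n\le-1$, and the other coordinates together contribute $0$ or $1$. Consequently,

$$\langle w_i,m_k-m_i\rangle\le c_k-c_i=c\langle e_{N+1},m_k-m_i\rangle.\tag{3.6}$$

Let $K$ be the convex hull of $m_0,\dots,m_n$, and define

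$$g(x)=\min_{y\in K}\big\{2c\langle e_{N+1},y\rangle+\|x-y\|^2\big\}.$$

This Moreau envelope is convex and has the $2$-Lipschitz gradient $\nabla g(x)=2(x-y(x))$, where $y(x)$ is the minimizer. Also $g\ge0$ and $g(m_0)=0$.

Inequality (3.6) is the optimality condition for $y(m_i+w_i)=m_i$. Thus $\nabla g(m_i+w_i)=2w_i$. By (3.5), the orbit of $x_0=m_0+w_0$ is

$$x_i=m_i+w_i\quad(i\le n),\qquad x_{n+1}=m_n-w_n.$$

Its initial distance satisfies $R^2\le\|w_0\|^2\le4n+12lc^2=16n$.

**Step 5.** *The lower bound.* Consider the $2l$ consecutive indices $t$ with $N+2\le t\le n-l+1$. For these $t$ and $n-l+1\le i\le n+1$,

$$\langle x_i,e_t\rangle=1+(-1)^{i+t}(2c-1).$$

An affine combination $x$ of these iterates therefore has $\langle x,e_t\rangle=1+(-1)^tA$, with $A$ independent of $t$. At least $l$ of these coordinates are at least $1$.

If $y\in K$ and $\vartheta=\langle y,e_{N+1}\rangle$, then $\vartheta\in[0,1]$ and $\langle y,e_t\rangle\le\vartheta$ for $t>N$. Hence

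$$g(x)\ge\min_{0\le\vartheta\le1}\{2c\vartheta+l(1-\vartheta)^2\}\ge c\ge\frac{LR^2}{32\sqrt{nl}}.$$

In particular $g(x_n)>0$, so $R>0$. Since $l\le\frac32\max\{\ell,n^{1/3}\}$ and $32\sqrt{3/2}<40$, assertion (iii) follows. □

**Remark 3.2.** For $C=H$ and $k=1$, estimate (3.1) follows directly from the two-gradient descent inequality used in [11, 16]. The triangle inequality would then give growth linear in $k$. The exponent $2/3$ depends on the growth $\sqrt k$ obtained in Step 1.

**Remark 3.3.** If $C=H$, then $\bar x_n=x_n-\frac1L\nabla g(x_n)$. Thus $n$ gradient steps of size $2/L$ followed by one of size $1/L$ have worst-case error of order $LR^2n^{-2/3}$. By (iii), an exact line search in the last step does not improve this order. The loss does not occur for quadratic $g$, where the spectral theorem bounds the error by

$$\tfrac12LR^2\max_{0\le a\le1}a(1-a)^2(1-2a)^{2n}\le\frac{LR^2}{8(n+1)}.$$

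## 4. The Iterative Scheme

We return to (1.3). Fix $L>0$ and sequences satisfying

$$\alpha_n,\beta_n\in[0,1],\quad\limsup_n\beta_n<1,\quad r_n\ge\underline r>0,\quad0<\underline\lambda\le\lambda_n\le2/L.\tag{4.1}$$

An *admissible problem* consists of $H,C,\phi,g$ as above with $\Omega:=U\cap EP(\phi)\ne\emptyset$, a $\kappa$-contraction $f:H\to H$, a Lipschitz $\eta$-strongly monotone operator $F:H\to H$, and constants $\gamma,\mu>0$ with $\gamma\kappa<\mu\eta$. We define $g,f,F$ on all of $H$ because $T_n$ need not map $C$ into $C$. Since $\mu F-\gamma f$ is Lipschitz and strongly monotone, there is a unique $q\in\Omega$ such that

$$\langle\gamma f(q)-\mu Fq,\ p-q\rangle\le0,\qquad p\in\Omega.\tag{4.2}$$

The *test problem* is

$$H=C=\mathbb R,\quad\phi=0,\quad g(x)=\tfrac L2x^2,\quad f\equiv1,\quad F=I,\quad\gamma=\mu=1,\quad x_1=0.$$

Our second main result is the following.

**Theorem 4.1.** *Under (4.1), the following are equivalent.*

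(a) *For every admissible problem and every $x_1\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ of (1.3) converge strongly to $q$.*

(b) *Condition (H) holds, and $x_n\to0$ on the test problem.*

(c) *Conditions (H) and (P) hold.*

The proof needs a description of the two-cycles compatible with both problems. Call $(p,w)\in H\times H$ a *flip* if

$$p\pm w\in C_0\cap EP(\phi),\qquad S(p\pm w)=p\mp w.$$

**Lemma 4.2.** *Let $(p,w)$ be a flip and $\zeta(x)=\langle w,x-p\rangle$. Then $p\in\Omega$, $\zeta$ vanishes on $\Omega$, and for $x\in H$,*

$$2|\zeta(Sx)+\zeta(x)|\le D_p(x,Sx),\qquad2|\zeta(Vx)-\zeta(x)|\le D_p(x,Vx),$$

*where $V$ is any of $P_a$, $P_C$, $Q_r$.*

*Proof.* The point $Sp$ is within $\|w\|$ of both $p+w$ and $p-w$, so $Sp=p$. By convexity of $C_0\cap EP(\phi)$, we get $p\in\Omega$. The two inequalities follow by squaring

$$\|Sx-(p\mp w)\|\le\|x-(p\pm w)\|,\qquad\|Vx-(p\pm w)\|\le\|x-(p\pm w)\|.$$

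For $x\in\Omega$, the first inequality gives $\zeta(x)=0$. □

**Lemma 4.3.** *Let $a=\lambda L/2\in(0,1]$, $s=(1-a)/2$, $T=(W_\lambda-sI)/(1-s)$ and $p\in U$. For $x\in H$ put $D=D_p(x,Tx)$. Then*

$$\|Tx-Sx\|^2+\|Tx-W_\lambda x\|^2+j(W_\lambda x)\le21D/a^2.\tag{4.3}$$

*In particular, $D\ge0$. If $(p,w)$ is a flip and $\tau=(3s-1)/(1-s)$, then*

$$|\zeta(Tx)-\tau\zeta(x)|\le2D/a.\tag{4.4}$$

*Proof.* Write $W=W_\lambda$, $y=(1-a)x+aSx$ and $D'=D_p(x,Wx)$. By (2.1) and (2.4),

$$D'\ge aD_p(x,Sx)+a(1-a)\|x-Sx\|^2+\|y-Wx\|^2+2aj(Wx).\tag{4.5}$$

Since $x-Wx=a(x-Sx)+(y-Wx)$, convexity of the squared norm gives $(1-a)\|x-Wx\|^2\le D'$; this is the estimate behind the composition rule of [9]. Applying (2.1) to $Wx=sx+(1-s)Tx$, we find

$$D'=(1-s)D+\frac{1-a}{1+a}\|x-Wx\|^2\le(1-s)D+\frac{D'}{1+a}.$$

Thus $0\le D'\le2D/a$. Furthermore,

$$\|Tx-Wx\|=\tfrac{1-a}{1+a}\|x-Wx\|\le\sqrt{D'},$$

and (4.5) gives $\|Wx-y\|\le\sqrt{D'}$, $\|y-Sx\|\le\sqrt{D'/a}$ and $j(Wx)\le D'/(2a)$. These bounds imply (4.3).

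For a flip, Lemma 4.2 and (2.1) yield

$$2|\zeta(Wx)-(1-2a)\zeta(x)|\le aD_p(x,Sx)+D_p(y,Wx)\le D'.$$

Since $1-2a-s=3s-1$ and $2(1-s)\ge1$, we obtain (4.4). □

*Proof of Theorem 4.1.* Put

$$\omega_n=\alpha_n+\beta_n+s_n,\qquad\tau_n=\frac{3s_n-1}{1-s_n},\qquad\rho_n=1-\beta_n(1-\tau_n),\qquad\theta_n=\rho_n\tau_n.$$

We have $|\tau_n|,|\rho_n|\le1$, $2s_n\le1+\tau_n\le4s_n$, $1-\tau_n\ge\underline\lambda L$ and $1+\rho_n\ge2(1-\beta_n)$. Since $1-\theta_n^2\ge\max\{1-\tau_n^2,1-\rho_n^2\}$, there is $c_0>0$ such that, for large $n$,

$$0\le1+\theta_n\le4(\beta_n+s_n),\qquad1-\theta_n^2\ge c_0(\beta_n+s_n).\tag{4.6}$$

Step 1 proves (a)$\Rightarrow$(b)$\Rightarrow$(c), and Steps 2–5 prove (c)$\Rightarrow$(a). The letter $M$ denotes constants independent of $n$. The words moderate and negligible refer to $\{\alpha_n\}$ unless stated otherwise.

**Step 1.** *Necessity.* Assume (a). Take $H=C=\mathbb R$, $g=0$, $F=I$ and $\gamma=\mu=1$, so that $T_n=I$. For $\phi(x,y)=x(y-x)$ and $f\equiv1$, we have $q=0$ and

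$$x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+r_n}x_n.$$

Hence $\alpha_n\to0$. For $\phi=0$ and $f(x)=x/2$, we have $q=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. Hence $\sum\alpha_n=\infty$. The test problem is admissible with $q=0$, so (b) holds.

Assume (b). On the test problem, $x_{n+1}=\rho_n\alpha_n+(1-\alpha_n)\theta_nx_n$. By (4.6),

$$|\alpha_n-x_n-x_{n+1}|\le4\omega_n(|x_n|+\alpha_n).$$

Taking alternating sums, we get

$$\Big|\sum_{k=m}^n(-1)^k\alpha_k\Big|\le|x_m|+|x_{n+1}|+4\sup_{k\ge m}(|x_k|+\alpha_k)\sum_{k=m}^n\omega_k.$$

This proves (P).

**Step 2.** *Boundedness and basic estimates.* From now on assume (c), and fix an admissible problem. Write

$$t_n=T_nu_n,\qquad z_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)t_n,\qquad b=\gamma f(q)-\mu Fq.$$

Choose $\xi\in(\gamma\kappa,\mu\eta)$ and put $c=\xi-\gamma\kappa$. The squared Lipschitz constant of $I-\alpha_n\mu F$ is at most $1-2\mu\eta\alpha_n+M\alpha_n^2$. So there is $n_0$ such that, for $n\ge n_0$, we have $\xi\alpha_n\le1$, this mapping is $(1-\xi\alpha_n)$-Lipschitz, (4.6) holds, and $\beta_n$ is bounded away from $1$. We consider only such $n$.

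By Lemmas 2.2 and 4.3,

$$\|x_{n+1}-q\|\le\|z_n-q\|,\qquad\|z_n-q-\alpha_nb\|\le(1-c\alpha_n)\|x_n-q\|.$$

Thus $\|x_{n+1}-q\|\le\max\{\|x_n-q\|,\|b\|/c\}$, all the sequences are bounded, and

$$\|x_{n+1}-q\|^2\le(1-c\alpha_n)\|x_n-q\|^2+2\alpha_n\langle b,z_n-q\rangle.\tag{4.7}$$

For $p\in\Omega$ define

$$d_n(p)=\alpha_n+D_p(x_n,u_n)+D_p(u_n,t_n)+D_p(z_n,y_n)+D_p(y_n,x_{n+1}).$$

Each term is nonnegative. For the last one this follows from

$$D_p(y_n,x_{n+1})=\beta_nD_p(y_n,T_ny_n)+\beta_n(1-\beta_n)\|y_n-T_ny_n\|^2.\tag{4.8}$$

Since $\|z_n-t_n\|\le M\alpha_n$, we have $d_n(p)\le D_p(x_n,x_{n+1})+M\alpha_n$. Hence $\{d_n(p)\}$ is moderate.

Write $d_n=d_n(q)$. By firm nonexpansiveness and (4.8), each of $\|x_n-u_n\|^2$, $\|t_n-z_n\|^2$, $\|z_n-y_n\|^2$ and $\|y_n-x_{n+1}\|^2$ is at most $Md_n$. Together with (4.3) and Lemma 2.2, this gives

$$\begin{aligned}&\|x_{n+1}-Sx_n\|^2+\|x_{n+1}-z_n\|^2+\|x_n-Q_{\underline r}x_n\|^2\\&\qquad+\|x_{n+1}-W_{\lambda_n}u_n\|^2+j(W_{\lambda_n}u_n)\le Md_n.\end{aligned}\tag{4.9}$$

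Let $E$ be the closed linear span of the vectors $w$ occurring in flips. Decompose $b=b'+b''$ with $b'\in E$ and $b''\perp E$. By Lemma 4.2, $E\perp(\Omega-q)$. Therefore (4.2) implies

$$\langle b'',p+w-q\rangle=\langle b,p-q\rangle\le0\quad\text{for every flip }(p,w).\tag{4.10}$$

**Step 3.** *The sequence $\{\alpha_n\langle b'',x_{n+1}-q\rangle\}$ is negligible.* We claim that for each $\varepsilon>0$ there is an integer $k\ge1$ such that

$$\langle b'',x_{n+1}-q\rangle\le\varepsilon+k\sum_{|i-n|\le k}d_i,\qquad n\ge n_0+k.\tag{4.11}$$

Otherwise, for every $k$ the inequality fails at some $n_k\ge n_0+k$. Its left side is bounded, so $d_{n_k+i}\to0$ for every fixed integer $i$. By (4.9),

$$x_{n_k+i+1}-Sx_{n_k+i}\to0.$$

In particular, $x_{n_k+1}-S^mx_{n_k+1-m}\to0$ for every fixed $m\ge1$.

Estimate (3.1), applied to the unconstrained minimization of $h$, gives $\|S^{m+2}x-S^mx\|\le2\|x-q\|/\sqrt m$ for all $x$. Hence

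$$\limsup_k\|S^2x_{n_k+1}-x_{n_k+1}\|\le\frac{2\sup_n\|x_n-q\|}{\sqrt m}.$$

Since $m$ is arbitrary, this upper limit is $0$.

Pass to a subsequence with $(x_{n_k+1},x_{n_k+2})\rightharpoonup(x,x')$. Lemma 2.1(i), applied to $(y,y')\mapsto(Sy',Sy)$, shows that $Sx=x'$ and $Sx'=x$. The same lemma and (4.9) give $x,x'\in EP(\phi)$. Again by (4.9), both points are weak limits of points of $C$ along which $j\to0$, so they lie in $C_0$. Thus $x=p+w$ for the flip $p=(x+x')/2$, $w=(x-x')/2$. But $\langle b'',x-q\rangle\ge\varepsilon$, contrary to (4.10). This proves (4.11).

For fixed $k$, the sum in (4.11) is a nonnegative moderate sequence, so its product with $\alpha_n$ is negligible. Since $\varepsilon$ is arbitrary, Step 3 follows.

**Step 4.** *The sequence $\{\alpha_n\langle b',x_{n+1}-q\rangle\}$ is negligible.* This is the only step that uses (P). Define

$$\epsilon_1=0,\qquad\epsilon_{n+1}=\big(1-\tfrac13\omega_n\big)\epsilon_n+(-1)^n\alpha_n.$$

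Condition (P) says that both sequences $\{\pm(-1)^n\alpha_n\}$ are $\omega$-negligible. Lemma 2.5, applied to $\pm\epsilon_n$, gives $\epsilon_n\to0$. Moreover,

$$\tfrac13\omega_n\epsilon_n^2\le\epsilon_n^2-\epsilon_{n+1}^2+\alpha_n(2|\epsilon_n|+\alpha_n),$$

so $\{\omega_n\epsilon_n^2\}$ is negligible.

Fix a flip $(p,w)$ and put $\zeta_n=\langle w,x_n-p\rangle=\langle w,x_n-q\rangle$. Follow the chain $x_n,u_n,t_n,z_n,y_n,x_{n+1}$, using Lemma 4.2, (4.4), (4.8) and $\|z_n-t_n\|\le M\alpha_n$. This gives

$$|\zeta_{n+1}-\theta_n\zeta_n|\le Md_n(p).$$

By boundedness, $(1-\theta_n^2)\zeta_n^2\le\zeta_n^2-\zeta_{n+1}^2+Md_n(p)$. It follows from (4.6) that $\{\omega_n\zeta_n^2\}$ is moderate. The Cauchy–Schwarz inequality on each block of indices then shows that $\{\omega_n|\epsilon_n\zeta_n|\}$ is negligible.

Set $\hat\zeta_n=(-1)^{n-1}\zeta_n$. By (4.6), $|\hat\zeta_{n+1}-\hat\zeta_n|\le Md_n(p)+4\omega_n|\zeta_n|$. Therefore

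$$\begin{aligned}\alpha_n\zeta_{n+1}&=\epsilon_{n+1}\hat\zeta_{n+1}-\epsilon_n\hat\zeta_n-\big(1-\tfrac13\omega_n\big)\epsilon_n(\hat\zeta_{n+1}-\hat\zeta_n)+\tfrac13\omega_n\epsilon_n\hat\zeta_n\\&\le\big[\epsilon_{n+1}\hat\zeta_{n+1}-\epsilon_n\hat\zeta_n\big]+M|\epsilon_n|d_n(p)+5\omega_n|\epsilon_n\zeta_n|.\end{aligned}$$

All three terms on the last line are negligible. Thus $\{\alpha_n\langle w,x_{n+1}-q\rangle\}$ is negligible. Since $(p,-w)$ is also a flip, the same holds for every linear combination of such vectors $w$. As $\{x_n\}$ is bounded, it holds for their norm limits, and in particular for $b'$.

**Step 5.** *Strong convergence.* By (4.9) and $d_n\ge\alpha_n$,

$$\alpha_n\|z_n-x_{n+1}\|\le M\sqrt{\alpha_n}\,d_n,$$

which is negligible. Steps 3 and 4 now show that the last term of (4.7) is negligible. Lemma 2.5 gives $x_n\to q$, and $\|u_n-q\|\le\|x_n-q\|$ gives $u_n\to q$. □

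**Remark 4.4.** Under (H), either alternative in (1.4) implies (P), as one sees by pairing consecutive terms. The restriction on $\gamma$ in [21] implies $\gamma\kappa<\mu\eta$. Hence, for data defined on $H$, Theorem 4.1 contains [21, Theorem 3.3]. It removes the variation hypotheses on $\beta_n,r_n,\lambda_n$ and weakens $\beta_n\to0$ to $\limsup\beta_n<1$.

**Remark 4.5.** Condition (P) also holds whenever $\alpha_n=o(\beta_n+s_n)$. Thus (H) alone suffices in (4.1) if $\limsup\lambda_n<2/L$ or $\liminf\beta_n>0$, in agreement with the results of [12, 13]. Condition (P) covers every mixture of this damping with cancellation in the alternating sums.

## 5. Numerical Test

We compare two parameter sequences that satisfy (H) and violate both alternatives in (1.4).

**Example 5.1.** Consider the test problem with $L=2$, $\lambda_n=r_n=1$ and $\beta_n=0$. Let $\alpha_n=\pi_n/\Lambda_n$, where $\Lambda_n=\pi_1+\dots+\pi_n$, and take

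$$\text{(I)}\quad\{\pi_n\}=(2,1,2,1,\dots),\qquad\qquad\text{(II)}\quad\{\pi_n\}=(2,1,1,2,1,1,\dots).$$

Scheme (1.3) becomes $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$, so

$$x_{n+1}=\frac1{\Lambda_n}\sum_{k=1}^n(-1)^{n-k}\pi_k.\tag{5.1}$$

Table 1: Values of $x_{n+1}$ from (5.1), rounded to five decimals

| $n$ | (I) | (II) |
|---:|---:|---:|
| 1 | 1 | 1 |
| 2 | −0.33333 | −0.33333 |
| 3 | 0.6 | 0.5 |
| 10 | −0.33333 | 0 |
| 11 | 0.41176 | 0.06667 |
| 100 | −0.33333 | 0 |
| 101 | 0.34211 | 0.00741 |
| 1000 | −0.33333 | 0 |
| 1001 | 0.33422 | 0.00075 |

In case (I) the iterates approach the cycle $\{-\frac13,\frac13\}$, so (P) fails. It still fails whenever $\sum(\beta_n+s_n)<\infty$. Thus requiring $\lambda_n<2/L$ for every $n$ does not restore convergence.

In case (II) the sum in (5.1) runs periodically through $2,-1,2,0,1,0$, so $x_n\to0$ and (P) holds. Increasing $\beta_n$ or $s_n$ preserves (P). By Theorem 4.1, this choice of $\{\alpha_n\}$ gives strong convergence on every admissible problem, for all $\beta_n,r_n,\lambda_n$ satisfying (4.1).

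**Example 5.2.** Keep the parameters of case (II), take $H=C=\mathbb C$ as a real Hilbert space, and replace $\nabla g$ by $A=(1-e^{2\pi\mathrm i/3})I$. Like the gradient of a convex function with $L=2$, this operator is $\frac12$-inverse strongly monotone. Its only zero is $0$. Formula (5.1) now holds with $e^{2\pi\mathrm i/3}$ in place of $-1$, and gives $|x_{3m+1}|=\frac14$ for every $m\ge1$. Theorem 4.1 therefore fails if the gradient is replaced by a general inverse strongly monotone operator.
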